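# Exact Analysis of Missing Samples in the Discrete Hermite Transform Domain

Claude

*Autonomous unpublished manuscript*

**Keywords:** compressive sensing, discrete Hermite transform, Hahn polynomials, missing samples, sparse signals

**Abstract.** The discrete Hermite transform of length $N$ is computed from samples taken at the zeros of the Hermite polynomial $H_N$. When samples are missing, each coefficient leaks into the others. This leakage has been modelled as white noise, as in the Fourier case. Here its second-order statistics are determined exactly. For every $N$ and every lag, the matrix of products of two basis vectors is given an explicit singular value decomposition in terms of Hahn polynomials.

For uniformly random samples, this yields the variance of every coefficient in closed form. The variance profile converges in $L^2$ to the reciprocal of an arithmetic–geometric mean, and its root-mean-square relative deviation from the white value tends to $\sqrt{\pi^2/8-1}\approx48\%$. No choice of real sample weights, random or deterministic, makes the leakage asymptotically white. Finally, for one component at almost any position and a fixed fraction of uniformly random samples, the white-noise threshold passes at least $N^{1-\varepsilon}$ false components with probability tending to one.

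## Introduction

QRS complexes and ultra-wideband pulses are well described by a few Hermite functions. Their reconstruction from a reduced set of samples commonly starts from the transform computed with zeros in place of the missing values. In this initial estimate, every component disturbs all other coefficients.

For the unitary discrete Fourier transform, with $N_A$ of the $N$ samples chosen uniformly at random, a unit component produces the variance

$$\sigma^2=\frac{N_A(N-N_A)}{N^2(N-1)} \tag{1}$$

at every other position [3]. Leakage whose mean square is the same for all pairs of distinct positions will be called *white*.

In [1, §2.4] and [2], the value (1) is also obtained for the Hermite transform based on Gauss–Hermite quadrature. Detection thresholds and error formulas are then built on it. That derivation treats the values of two different Hermite functions at a random node as independent, which they are not. Two questions follow. How is the noise actually distributed among the Hermite coefficients? Can it be made white by choosing the samples differently?

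Both are answered through one product formula, proved in Section 2. Section 3 gives the exact variances under uniformly random sampling. Section 4 shows that no sample weights whiten the leakage. Sections 5 and 6 treat the consequences for detection and for nonsparse signals.

Recovery guarantees for random Gauss nodes were obtained in [4] from uniform bounds on the basis functions, but they do not describe this noise. The closest earlier results come from random matrix theory. Dumitriu and Edelman [5] found a formula for the covariance of the $\beta$-Hermite ensemble as $\beta\to\infty$. A different formula was found by Andraus, Hermann and Voit [6] and by Gorin and Kleptsyn [7]. Equating the two and separating parities gives the singular values and left singular vectors of Theorem 1 for the lags $0$ and $1$, and hence the eigenvalues in Theorem 2. The authors of [6] note that they could not verify this equality directly. The proof below does so, covers every lag, and identifies the right singular vectors, which determine the noise profile.

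A hypergeometric expression for the individual matrix entries in (6) follows from Markett's linearization formula [8, 9]. The relation needed here is their orthogonality along every diagonal, which appears to be new. It is a finite counterpart of the ridge-function identity of Logan and Shepp for the disc [10]. Its proof uses a commutator of the kind familiar from Calogero–Moser systems [11].

## 1. Basic definitions

### 1.1 The transform and the initial estimate

Let $N\ge2$, let $\psi_p$ be the orthonormal Hermite functions, and let $t_1<\dots<t_N$ be the zeros of $H_N$. By Gauss–Hermite quadrature, the matrix

$$Q_{np}=\frac{\psi_p(t_n)}{\sqrt N\,\psi_{N-1}(t_n)},\qquad 1\le n\le N,\quad 0\le p\le N-1,$$

is orthogonal. Consider a signal $x(t_n)=\sum_pC(p)\psi_p(t_n)$ and a *mask* $m\in\mathbb R^N$. The initial estimate is

$$C_0(q)=\frac1N\sum_n m_n\frac{\psi_q(t_n)}{\psi_{N-1}^2(t_n)}\,x(t_n),$$

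that is,

$$\mathbf C_0=G\mathbf C,\qquad G=Q^T\operatorname{diag}(m)\,Q .$$

For missing samples, $m$ is the indicator of the set $\Omega$ of available positions. *Uniform sampling* means that $\Omega$ is a uniformly random subset of size $N_A$, where $0<N_A<N$. Write $\rho=N_A/N$.

Let $e_0,\dots,e_{N-1}$ be the standard basis, let $ae_p=\sqrt p\,e_{p-1}$, and put $J=a+a^T$ and $z_n=\sqrt2\,t_n$. The Hermite recurrence gives $J=Q^T\operatorname{diag}(z_n)Q$.

### 1.2 The spectrum of a mask

Reading the recurrence backwards produces the dual polynomials of de Boor and Saff [12]:

$$R_{-1}=0,\quad R_0=1,\quad zR_j=\sqrt{N-1-j}\,R_{j+1}+\sqrt{N-j}\,R_{j-1}\quad(0\le j\le N-2).$$

The polynomial $R_j$ has degree $j$, parity $(-1)^j$ and a positive leading coefficient. Moreover,

$$R_j(z_n)=\sqrt N\,Q_{n,N-1-j},\qquad \frac1N\sum_nR_j(z_n)R_l(z_n)=\delta_{jl}. \tag{2}$$

Define $\hat m_j=\frac1N\sum_nm_nR_j(z_n)$ and $S_j=R_j(J)$. Then

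$$G=\sum_{j=0}^{N-1}\hat m_jS_j, \tag{3}$$

$$S_j(p,q)=\sum_nR_j(z_n)Q_{np}Q_{nq}=\frac1N\sum_n(R_jR_{N-1-p}R_{N-1-q})(z_n). \tag{4}$$

The symmetric matrices $S_j$ play the part that cyclic shifts play in the Fourier case.

### 1.3 Hahn functions

Let $d,k\ge0$ and $d+2k\le N-1$, and put $L=N-1-d-k$. Let $g_{d,k}$ be the orthonormal polynomial of degree $k$, with positive leading coefficient, for the weight $\binom{p+d}{d}$ on $\{0,\dots,L\}$. It is a Hahn polynomial [14, §9.5]. Set

$$h_{d,k}(p)=\binom{p+d}{d}^{1/2}g_{d,k}(p)\quad(0\le p\le L),\qquad h_{d,k}(p)=0\quad(p>L).$$

Note that the interval of orthogonality shrinks as the degree grows.

## 2. Decomposition of the products of basis functions

The entries of $G$ are masked sums of the products $Q_{np}Q_{nq}$. In this section these products are decomposed for each fixed lag $d=q-p$.

### 2.1 Product theorem

**Theorem 1.** *For $0\le d\le N-1$ and $0\le p\le N-1-d$,*

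$$Q_{np}Q_{n,p+d}=\sum_{0\le k\le (N-1-d)/2}\frac1{\sqrt{d+2k+1}}\;\frac{R_{d+2k}(z_n)}{\sqrt N}\;h_{d,k}(p). \tag{5}$$

*For fixed $d$ the vectors $h_{d,k}$ are orthonormal, so (5) is a singular value decomposition. In terms of the matrices $S_j$,*

$$S_j(p,p+d)=\sqrt{\frac N{j+1}}\;h_{d,k}(p)\qquad\text{if } j=d+2k, \tag{6}$$

*and $S_j(p,p+d)=0$ if $j-d$ is negative or odd.*

### 2.2 Proof of the theorem

**Step 1: a commutator identity.** Put $e=e_{N-1}$, $U=\operatorname{diag}(\mathrm e^{ip\theta})$ and

$$J_\theta=U^*JU=\mathrm e^{i\theta}a+\mathrm e^{-i\theta}a^T .$$

Since $[a,a^T]=I-Nee^T$,

$$[J,J_\theta]=-2i\sin\theta\,(I-Nee^T).$$

Let $v_n^T$ be the $n$-th row of $Q$. As $v_n$ is an eigenvector of $J$, we have $v_n^T[J,J_\theta^{j+1}]v_n=0$. Expanding this commutator gives, for $\sin\theta\ne0$,

$$(j+1)\,v_n^TJ_\theta^jv_n=N\sum_{r=0}^j\big(v_n^TJ_\theta^re\big)\,\overline{\big(v_n^TJ_\theta^{j-r}e\big)}. \tag{7}$$

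For $r\le N-1$ write $z^r=\sum_{s\le r}c_{rs}R_s(z)$. By (2) and (4), $S_se=e_{N-1-s}$. Hence $J^re=\sum_sc_{rs}e_{N-1-s}$ and

$$\sqrt N\,v_n^TJ_\theta^re=\sum_{s\le r}c_{rs}\mathrm e^{is\theta}R_s(z_n).$$

This is a polynomial in $z_n$ with leading term $\mathrm e^{ir\theta}z_n^r$. By (7), for $j\le N-1$ the quantity $v_n^TJ_\theta^jv_n$ is a polynomial in $z_n$ of degree at most $j$. Its coefficient of $z_n^j$ is

$$\lambda_j(\theta)=\frac1{j+1}\sum_{r=0}^j\mathrm e^{i(2r-j)\theta}.$$

**Step 2: orthogonality along diagonals.** By Step 1, $v_n^TR_j(J_\theta)v_n$ equals $\lambda_j(\theta)R_j(z_n)$ plus a polynomial of lower degree. For $l\ge j$, multiply by $R_l(z_n)$ and sum over $n$. Using (2),

$$\sum_{p,q}S_l(p,q)S_j(p,q)\,\mathrm e^{i(q-p)\theta}=\operatorname{tr}\big[R_l(J)R_j(J_\theta)\big]=N\lambda_j(\theta)\,\delta_{jl}.$$

The left side is symmetric in $j$ and $l$, so the restriction $l\ge j$ can be dropped. Comparing the coefficients of these trigonometric polynomials gives

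$$\sum_pS_j(p,p+d)S_l(p,p+d)=\begin{cases}\dfrac N{j+1},& j=l\in\{d,d+2,\dots\},\\[4pt] 0,&\text{otherwise.}\end{cases} \tag{8}$$

In particular, the $d$-th diagonal of $S_j$ vanishes when $j-d$ is negative or odd.

**Step 3: support.** Let $j=d+2k$ and $L=N-1-d-k$. If $p>L$, the product $R_{N-1-p}R_{N-1-p-d}$ has degree less than $j$. Hence $S_j(p,p+d)=0$ by (2) and (4).

**Step 4: polynomial form.** Let $0\le p\le L$. Only the powers $J^{d+2r}$ with $0\le r\le k$ contribute to $S_j(p,p+d)$. The entry $J^{d+2r}(p,p+d)$ is a sum over walks with $d+r$ upward and $r$ downward steps. Each crossing of the edge $\{s-1,s\}$ has weight $\sqrt s$.

These walks never rise above $p+d+k\le N-1$, so the truncation at $N-1$ excludes none of them. The edges between $p$ and $p+d$ are crossed an odd number of times, and all other edges an even number of times. A given sequence of steps therefore has weight $\sqrt{(p+1)\cdots(p+d)}$ times a monic polynomial of degree $r$ in $p$. This polynomial vanishes whenever the walk would pass below $0$, since it then contains the factor $s=0$. Consequently,

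$$S_{d+2k}(p,p+d)=\binom{p+d}{d}^{1/2}f_k(p),\qquad 0\le p\le N-1-d-k,$$

where $f_k$ has degree $k$ and a positive leading coefficient.

For $k'<k$, the corresponding formula also holds throughout $\{0,\dots,L\}$. Step 3 and (8) thus show that $f_k$ is orthogonal to $f_0,\dots,f_{k-1}$ for the weight $\binom{p+d}d$ on this set. Hence $f_k$ is a positive multiple of $g_{d,k}$, and (8) fixes the multiple. This proves (6) and the orthonormality of the $h_{d,k}$.

Finally, (5) is the expansion of $n\mapsto Q_{np}Q_{n,p+d}$ in the basis (2), with coefficients given by (4). ∎

**Remark.** Let $B_d$ be the $N\times(N-d)$ matrix in (5). The covariance formula of [5] is $B_0B_0^T+B_1B_1^T$. By Theorem 1 its entries are $\frac1N\sum_jR_j(z_n)R_j(z_{n'})/(j+1)$, which is the formula of [6, 7].

## 3. Influence of uniformly random missing samples

### 3.1 Statistical properties of the initial estimate

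Define

$$M_{pq}=\sum_nQ_{np}^2Q_{nq}^2 .$$

This doubly stochastic matrix is the average mixing matrix of $J$ in the sense of Godsil [13]. The white model amounts to $M_{pq}=1/N$ for $p\neq q$.

For $0\le k\le(N-1)/2$, with $(\cdot)_i$ denoting the rising factorial, put

$$\gamma_k=\frac{(N-1-k)!^2}{N!\,(N-1-2k)!},\qquad F_k(p)=\sum_{i=0}^k\frac{(-k)_i(k+1)_i(-p)_i}{(i!)^2\,(k+1-N)_i}\quad(p\le N-1-k),$$

and put $F_k(p)=0$ for larger $p$.

**Theorem 2.** *Under uniform sampling, every real coefficient vector $\mathbf C$ satisfies*

$$\mathbb E\,\mathbf C_0=\rho\,\mathbf C,\qquad \operatorname{Cov}\mathbf C_0=\sigma^2\sum_{j=1}^{N-1}(S_j\mathbf C)(S_j\mathbf C)^T, \tag{9}$$

*with $S_j$ given by (6). For the monocomponent signal $\mathbf C=e_p$,*

$$\operatorname{Var}C_0(q)=\sigma^2\,(NM_{pq}-\delta_{pq}), \tag{10}$$

$$M_{pq}=\sum_k\frac{h_{0,k}(p)\,h_{0,k}(q)}{2k+1}=\sum_k\gamma_kF_k(p)F_k(q). \tag{11}$$

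*The nonzero eigenvalues of $M$ are $1,\frac13,\frac15,\dots,\frac1{2\lceil N/2\rceil-1}$.*

**Proof.** For uniform sampling, $\mathbb E\,m_n=\rho$ and

$$\operatorname{Cov}(m_n,m_{n'})=N\sigma^2(\delta_{nn'}-1/N).$$

*Monocomponent signals.* Here $C_0(q)=\sum_nm_nQ_{np}Q_{nq}$, which gives (10). Since $M=B_0^TB_0$, Theorem 1 gives the first sum in (11) and the eigenvalues. The polynomial $F_k$ is the Hahn polynomial with parameters $(0,0)$ on $\{0,\dots,L\}$, where $L=N-1-k$. Its squared norm [14, §9.5] is

$$\frac{(L+k+1)!\,(L-k)!}{(2k+1)\,L!^2}=\frac1{(2k+1)\gamma_k}.$$

This gives the second sum.

*Multicomponent signals.* By (2), $\hat m_0=\rho$, while $\hat m_1,\dots,\hat m_{N-1}$ are centred and uncorrelated, each with variance $\sigma^2$. Substitution into (3) gives (9). ∎

The white model is exactly the term $k=0$ of (11). Every other term sums to zero over $q$. This explains why the variances averaged over positions in [1] agree closely with (1). The omitted part does not become small as $N$ grows, because

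$$\frac1{N^2}\sum_{p,q}(NM_{pq}-1)^2=\sum_{k=1}^{\lceil N/2\rceil-1}\frac1{(2k+1)^2}\longrightarrow\frac{\pi^2}8-1. \tag{12}$$

**Example 1.** For $N=5$, formula (11) gives

$$M=\frac1{60}\begin{pmatrix}23&11&11&3&12\\11&21&7&9&12\\11&7&15&15&12\\3&9&15&21&12\\12&12&12&12&12\end{pmatrix}.$$

The white model would put $12/60$ in every off-diagonal position.

### 3.2 The variance profile of long signals

Let $\mathcal L_p$ and $P_k$ denote the Laguerre and Legendre polynomials, and let $\operatorname{agm}$ denote the arithmetic–geometric mean.

**Theorem 3.** *Let $N\to\infty$.*

*(a) For fixed $p$ and $q$,*

$$\sqrt N\,M_{pq}\to\int_0^\infty \mathrm e^{-u^2}\mathcal L_p(u^2)\,\mathcal L_q(u^2)\,du .$$

*In particular, $NM_{01}\sim\frac14\sqrt{\pi N}$.*

*(b) The functions $\kappa_N(\xi,\eta)=NM_{\lfloor N\xi\rfloor,\lfloor N\eta\rfloor}$ converge in $L^2([0,1)^2)$ to the symmetric function given by*

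$$\kappa(\xi,\eta)=\frac1{2\operatorname{agm}\big(\sqrt{\eta(1-\xi)},\sqrt{\eta-\xi}\,\big)},\qquad \xi<\eta. \tag{13}$$

**Proof.** (a) We have

$$N\gamma_k=\prod_{i=1}^k\Big(1-\frac k{N-i}\Big)\le \mathrm e^{-k^2/N}.$$

If $k/\sqrt N\to u$, then $N\gamma_k\to \mathrm e^{-u^2}$ and, term by term, $F_k(p)\to\mathcal L_p(u^2)$. For large $N$ and all $k\le(N-1)/2$, the defining sum also gives $|F_k(p)|\le c_p(1+k^2/N)^p$. Dominated convergence in the Riemann sum (11) proves the claim.

(b) Fix $k$. The moments of $\frac1N\sum_{p\le N-1-k}\delta_{p/N}$ tend to those of Lebesgue measure on $[0,1]$. The coefficients of the orthonormal polynomials therefore converge, and

$$\max_{p\le N-1-k}\Big|\sqrt N\,h_{0,k}(p)-\sqrt{2k+1}\,P_k(2p/N-1)\Big|\to0. \tag{14}$$

The terms of $\kappa_N$ with $k>k_0$ have total squared norm at most $\sum_{k>k_0}(2k+1)^{-2}$, uniformly in $N$. Hence $\kappa_N$ converges in $L^2$ to $\sum_kP_k(2\xi-1)P_k(2\eta-1)$.

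To sum this series, put $\xi=\sin^2(\alpha/2)$ and $\eta=\sin^2(\beta/2)$. The classical product formula is

$$P_k(\cos\alpha)P_k(\cos\beta)=\frac1\pi\int_0^\pi P_k(\cos\omega)\,d\phi,\qquad\cos\omega=\cos\alpha\cos\beta+\sin\alpha\sin\beta\cos\phi .$$

The Abel means of the series converge to its sum in $L^2$. By the Legendre generating function, for $\xi<\eta$ they also converge pointwise to

$$\frac1\pi\int_0^\pi\frac{d\phi}{\sqrt{2-2\cos\omega}}=\frac1\pi\int_0^\pi\frac{d\phi}{\sqrt{A_+^2\sin^2(\phi/2)+A_-^2\cos^2(\phi/2)}}=\frac1{\operatorname{agm}(A_+,A_-)},$$

where $A_\pm=2\big(\sqrt{\eta(1-\xi)}\pm\sqrt{\xi(1-\eta)}\big)$. The last equality is Gauss's formula. One arithmetic–geometric step gives (13). ∎

By part (b), removing the terms $p=q$ does not change the limit in (12).

**Example 2.** For the QRS length $N=31$ used in [1], formula (11) gives $NM_{01}\approx2.46$. The variance that the lowest component produces in its neighbour is about two and a half times the white value.

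## 4. Influence of arbitrary sampling patterns

It might be hoped that nonuniform probabilities, dependent positions or unequal weights would flatten the profile (13). All of these are covered by allowing $m$ to be an arbitrary random real vector.

### 4.1 Theorem on the impossibility of white leakage

**Theorem 4.** *(a) For every real mask and $0\le d\le N-1$, the leakage energy at lag $d$ is*

$$E_d:=\sum_pG_{p,p+d}^2=N\sum_{j=d,\,d+2,\dots}\frac{\hat m_j^2}{j+1}. \tag{15}$$

*(b) For each $N$, let $m$ be a random real mask with finite second moments that is not almost surely a constant vector. Let $\pi_N$ be the probability measure on $[0,1]^2$ that gives each point $(p/N,q/N)$, $p\ne q$, a mass proportional to $\mathbb E\,G_{pq}^2$. Then no subsequence of $\pi_N$ converges weakly to the uniform measure.*

Deterministic masks are included. Applying (b) to $m-\mathbb E\,m$ gives the same conclusion for variances.

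### 4.2 Proof of the theorem

Part (a) follows from (3) and (8). It says that the energy $N\hat m_j^2$ is divided equally among the lags $-j,-j+2,\dots,j$.

For (b), note that $G_{N-1-j,N-1}=\hat m_j$, so $\pi_N$ is well defined. Suppose that it tends to the uniform measure along a subsequence.

Subtracting $\hat m_0$ from the mask changes only the diagonal of $G$, so assume $\hat m_0=0$. Then $E_0=E_2$ by (15). The lag $2$ has vanishing $\pi_N$-mass, so the diagonal can be included in $\pi_N$ without changing the limit. Normalize so that $\mathbb E\|G\|_F^2=\mathbb E\|m\|_2^2=1$. Then

$$w_j=N\,\mathbb E\,\hat m_j^2\qquad\text{and}\qquad \mu_n=\mathbb E\,m_n^2$$

are probability vectors. Whiteness constrains both, and the two constraints will be shown to be incompatible.

**The lags determine $w$.** By (15), for every fixed integer $r\ge0$,

$$\int|\xi-\eta|^r\,d\pi_N=\frac1{r+1}\sum_jw_j(j/N)^r+O(1/N).$$

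The left side tends to $2/((r+1)(r+2))$. The moments of $j/N$ under $w$ therefore tend to those of the density $2s$ on $[0,1]$. In particular,

$$\sum_jw_j(1-j/N)^9\to\int_0^12s(1-s)^9\,ds=\frac1{55}. \tag{16}$$

**The rows determine the even moments of $\mu$.** Row $p$ has mass $\sum_n\mu_nQ_{np}^2$. Theorem 1 with $d=0$ gives

$$\sum_p\Big(\sum_n\mu_nQ_{np}^2\Big)\sqrt N\,h_{0,k}(p)=\frac1{\sqrt{2k+1}}\sum_n\mu_nR_{2k}(z_n).$$

The row masses tend to the uniform distribution, and the last $k$ rows have vanishing mass. By (14), $\sum_n\mu_nR_{2k}(z_n)\to\delta_{k0}$ for every fixed $k$.

Now expand $z^{18}=\sum_{k\le9}c_{18,2k}R_{2k}(z)$. The coefficients are entries of $J^{18}e$, so they are $O(N^9)$. The constant one is $e^TJ^{18}e$. It is a sum over the $4862$ Dyck paths of length $18$, each of weight $N^9(1+O(1/N))$. Hence

$$\sum_n\mu_n\Big(\frac{z_n^2}{4N}\Big)^9\to\frac{4862}{4^9}. \tag{17}$$

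**The two limits are incompatible.** Put $u=Q^Tm$, so that $\mathbb E\,u_{N-1-j}^2=w_j$. The matrix $J^9$ is a sum of $2^9$ words in $a$ and $a^T$. Each word is a weighted shift whose weight at $e_p$ is at most $(p+9)^{9/2}$. Therefore

$$\sum_nm_n^2z_n^{18}=\|J^9u\|_2^2\le4^9\sum_p(p+9)^9u_p^2 .$$

Take expectations and divide by $(4N)^9$. By (16) and (17), it follows that $4862/4^9\le1/55$. This is false, since $4862\cdot55=267410>262144=4^9$. ∎

## 5. Detection of signal components

For a unit component, the white model leads to the threshold $\sqrt2\,\sigma\operatorname{erf}^{-1}(P^{1/N})$ of [1, 2]. It is intended to exclude all noise coefficients with a prescribed probability $P$, such as $0.99$. For fixed $P\in(0,1)$ it is asymptotic to $\sigma\sqrt{2\log N}$. The next theorem shows that no constant multiple of it is sufficient for large $N$.

### 5.1 Theorem on false detections

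**Theorem 5.** *Fix $b>0$, $0<\varepsilon<1$ and $0<\rho_0<1/2$. Assume uniform sampling with $\rho_0\le\rho\le1-\rho_0$, and let $T=\sigma\sqrt{b\log N}$. For all but $o(N)$ positions $p$, the signal $\mathbf C=e_p$ satisfies*

$$\#\{q\ne p:\ |C_0(q)|>T\}\ge N^{1-\varepsilon}$$

*with probability $1-o(1)$.*

### 5.2 Proof of the theorem

Three known facts on sampling without replacement are used. In the first two, $X=\sum_{n\in\Omega}f_n$, where $f\ne0$ and $\sum_nf_n=0$.

1. By Höglund's bound [15], the distribution function of $X/(\sqrt{\rho(1-\rho)}\,\|f\|_2)$ differs from the standard normal one by at most $c\|f\|_3^3/(\sqrt{\rho(1-\rho)}\,\|f\|_2^3)$, with $c$ absolute.
2. By Hoeffding's comparison [16, Theorem 4], the mean of a convex function of $X$ is at most its value for sampling with replacement. In particular, $\mathbb EX^4\le4\|f\|_2^4$.
3. Let $m^{nn'}$ be $m$ with two entries exchanged. The Bernoulli–Laplace spectral gap [17] gives, for any function $D$ of the mask,
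$$\operatorname{Var}D\le\frac1N\sum_{n<n'}\mathbb E\big(D(m)-D(m^{nn'})\big)_+^2 .$$

If $D$ is convex on $\mathbb R^N$ with subgradient $g$ at $m$, the positive part in fact 3 is at most $|g_n-g_{n'}|$. A convex $\Lambda$-Lipschitz function therefore has variance at most $\Lambda^2$.

**Choice of positions.** Let $A=\max(1,16b/\varepsilon)$. By (13),

$$\kappa(\xi,\eta)\ge\frac1{2\operatorname{agm}(1,\sqrt{|\xi-\eta|})},$$

which tends to infinity at the diagonal. Choose $0<\delta<1/2$ so that $\kappa\ge3A$ for $|\xi-\eta|\le2\delta$. By Theorem 3(b), only $o(N^2)$ pairs with $|p-q|\le\delta N$ have $(N-1)M_{pq}<A$. Thus, for all but $o(N)$ positions $p$, the set

$$\mathcal A_p=\{q\ne p:\ (N-1)M_{pq}\ge A\}$$

has at least $\delta N/2$ elements.

Put $\tau_{pq}=\sum_n|Q_{np}Q_{nq}|^3$. The Cauchy–Schwarz inequality and Theorem 2 give

$$\sum_{p,q}\tau_{pq}=\sum_n\Big(\sum_p|Q_{np}|^3\Big)^2\le\operatorname{tr}M\le1+\log N,\qquad \sum_{p,q}M_{pq}^2\le\frac{\pi^2}8 .$$

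After discarding $o(N)$ further positions, each of $M_{pp}$, $\sum_q\tau_{pq}$ and $\sum_qM_{pq}^2$ is at most $N^{-1}\log^2N$. Fix a remaining position $p$.

**Energy above the threshold.** Let

$$D(m)=\Big(\sum_{q\ne p}(|G_{qp}|-T)_+^2\Big)^{1/2}.$$

For $q\in\mathcal A_p$ we have $\rho(1-\rho)M_{pq}\ge A\sigma^2$ and $M_{pq}\ge1/N$. Fact 1 with $f_n=Q_{np}Q_{nq}$ gives

$$\Pr(G_{qp}>2T)\ge N^{-2b/A-o(1)}-c'N^{3/2}\tau_{pq},$$

where $c'$ depends only on $\rho_0$. Since $T^2$ is of order $N^{-1}\log N$, for large $N$

$$\mathbb ED^2\ge T^2\big(N^{1-\varepsilon/8-o(1)}-c'N^{1/2}\log^2N\big)\ge N^{-\varepsilon/4}.$$

The function $D$ is the distance from $Ge_p$ to a convex set. The linear map $m\mapsto Ge_p$ has norm $\max_n|Q_{np}|\le M_{pp}^{1/4}$. Hence $\operatorname{Var}D\le N^{-1/2}\log N$. By Chebyshev's inequality, $D^2\ge\frac14N^{-\varepsilon/4}$ with probability $1-o(1)$.

**Number of exceedances.** Let $Z$ be the number of false detections. By the Cauchy–Schwarz inequality,

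$$D^4\le Z\sum_{q\ne p}G_{qp}^4 .$$

By fact 2, the last sum has mean at most $4N^{-1}\log^2N$. It is therefore at most $N^{-1}\log^3N$ with probability $1-o(1)$. On both events, for large $N$,

$$Z\ge\frac{N^{1-\varepsilon/2}}{16\log^3N}\ge N^{1-\varepsilon}.\qquad∎$$

Once the unit component $p$ has been located, (11) supplies a valid position-dependent threshold. For $0<\alpha<1$ and $\ell=\log(2N/\alpha)$, put

$$T_q=\sqrt{2\rho M_{pq}\,\ell}+\frac\ell3\max_n|Q_{np}Q_{nq}| .$$

Fact 2, Bernstein's inequality and a union bound show that, for every $N$, the probability that $|C_0(q)|>T_q$ for some $q\ne p$ is at most $\alpha$.

## 6. Reconstruction of signals that are not sparse

Let $\Pi$ be a fixed set of $K$ positions, $1\le K<N$. When $G_{\Pi\Pi}$ is invertible, least squares on $\Pi$ with the quadrature weights has the error $G_{\Pi\Pi}^{-1}\nu$, where $\nu=G_{\Pi\Pi^c}\mathbf C_{\Pi^c}$.

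As in [1], the *linearized error* $\rho^{-1}\nu$ is considered. Whenever $\|\rho^{-1}G_{\Pi\Pi}-I\|\le\delta<1$, the norm of the true error lies between $(1+\delta)^{-1}$ and $(1-\delta)^{-1}$ times its norm. The white model predicts the mean energy

$$\mathcal E_{\rm w}=\frac{K(N-N_A)}{N_A(N-1)}\,\|\mathbf C_{\Pi^c}\|_2^2 .$$

**Corollary 6.** *Assume uniform sampling. Let the coefficients outside $\Pi$ have fixed magnitudes, not all zero, and independent symmetric signs that are independent of $\Omega$. The mean energy of the linearized error is*

$$\mathcal E=\frac{N-N_A}{N_A(N-1)}\sum_{p\in\Pi}\sum_{q\notin\Pi}NM_{pq}\,C(q)^2 .$$

*If these magnitudes are all equal, then $\frac23\le\mathcal E/\mathcal E_{\rm w}\le1$ for every $\Pi$. In general the ratio is unbounded: for $\Pi=\{0\}$ and a single remaining component of order $1$, it is asymptotic to $\frac14\sqrt{\pi N}$.*

**Proof.** The random signs remove the cross terms, and (10) gives the formula. For equal magnitudes, put $y=\mathbf 1_\Pi-\frac KN\mathbf 1$, so that $\|y\|_2^2=K(N-K)/N$. Then

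$$\mathcal E/\mathcal E_{\rm w}=y^T(I-M)y/\|y\|_2^2 .$$

The vector $y$ is orthogonal to the constants, and on their orthogonal complement the eigenvalues of $M$ lie in $[0,\frac13]$. The last claim follows from Theorem 3(a). ∎

## Conclusion

The second-order statistics of uniformly missing samples in the discrete Hermite domain have been obtained exactly for every signal length. The Fourier-type variance is the first term of a finite expansion whose remaining terms do not vanish as the length grows. It describes averages well, as Corollary 6 shows for flat tails, but thresholds based on it fail for long signals. No choice of sample weights restores whiteness.

Two questions remain open. The convergence to (13) has been proved in $L^2$, and not pointwise. Also, Theorem 4 does not identify the sampling law whose leakage comes closest to white.

## References

1. M. Brajović, *On Reconstruction Algorithms for Signals Sparse in Hermite and Fourier Domains*, PhD thesis, University of Montenegro, 2019, arXiv:1909.07971.
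2. M. Brajović, I. Orović, M. Daković, S. Stanković, Compressive sensing of sparse signals in the Hermite transform basis, *IEEE Trans. Aerosp. Electron. Syst.* 54 (2018).
3. L. Stanković, S. Stanković, M. Amin, Missing samples analysis in signals for applications to L-estimation and compressive sensing, *Signal Processing* 94 (2014).
4. L. Guo, A. Narayan, T. Zhou, Y. Chen, Stochastic collocation methods via $L_1$ minimization using randomized quadratures, arXiv:1602.00995.
5. I. Dumitriu, A. Edelman, Eigenvalues of Hermite and Laguerre ensembles: large beta asymptotics, *Ann. Inst. H. Poincaré Probab. Statist.* 41 (2005).
6. S. Andraus, K. Hermann, M. Voit, Limit theorems and soft edge of freezing random matrix models via dual orthogonal polynomials, arXiv:2009.01418.
7. V. Gorin, V. Kleptsyn, Universal objects of the infinite beta random matrix theory, arXiv:2009.02006.
8. C. Markett, Linearization of the product of symmetric orthogonal polynomials, *Constr. Approx.* 10 (1994).
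9. D. Drake, The combinatorics of associated Hermite polynomials, arXiv:0709.0987.
10. B. F. Logan, L. A. Shepp, Optimal reconstruction of a function from its projections, *Duke Math. J.* 42 (1975).
11. D. Kazhdan, B. Kostant, S. Sternberg, Hamiltonian group actions and dynamical systems of Calogero type, *Comm. Pure Appl. Math.* 31 (1978).
12. C. de Boor, E. B. Saff, Finite sequences of orthogonal polynomials connected by a Jacobi matrix, *Linear Algebra Appl.* 75 (1986).
13. C. Godsil, Average mixing of continuous quantum walks, arXiv:1103.2578.
14. R. Koekoek, P. A. Lesky, R. F. Swarttouw, *Hypergeometric Orthogonal Polynomials and Their q-Analogues*, Springer, 2010.
15. T. Höglund, Sampling from a finite population. A remainder term estimate, *Scand. J. Statist.* 5 (1978).
16. W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963).
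17. P. Diaconis, M. Shahshahani, Time to reach stationarity in the Bernoulli–Laplace diffusion model, *SIAM J. Math. Anal.* 18 (1987).
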